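# Gaussian Two-Armed Bandit and the Exact Order of Losses Caused by Batch Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much batch processing increases the minimax risk of the Gaussian two-armed bandit. Let $a$ bound the normalized difference of the mathematical expectations, and let $r(a)$ be the normalized minimax risk of sequential control. With $K$ equal batches the normalized risk is $\max\{r(a),a/K\}+O(1/K)$, uniformly in $a$. The excess over $r(a)$ is at least of order $1/K$ for any batch sizes fixed in advance, even if a batch may be shared between the actions. For the best such sizes it has exact order $1/(K-\log_2\ln a)$. The lower bounds rest on a regularity property of the recursive equation, which we prove without knowing the worst-case prior distribution.

## 1. INTRODUCTION

We study the two-armed bandit in the setting of Kolnogorov [1]. At each of $N$ steps one of two actions is chosen. Action $\ell$ yields a Gaussian income with unknown expectation $m_\ell$ and known variance $D_\ell>0$, where $|m_1-m_2|\le 2C_0$. The loss of a strategy is $N\max(m_1,m_2)$ minus its expected total income. Under batch processing $N=KM$, and one action is used throughout each of $K$ batches of $M$ items. Denote the corresponding minimax risk by $R_{N,M}$ and put $a=2C_0N^{1/2}$.

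In [1], $R_{N,M}$ is expressed through a recursive equation for the Bayesian risk under the worst-case prior. It is deduced there that batching has little effect when $K$ is large, but the size of the effect is not estimated. The limit $K\to\infty$ is described in [2, 3], where computations give an increase of about 2% for $K=50$. The diffusion limit and its approximation by piecewise constant strategies are also studied in [4]. For general controlled diffusions, [5] bounds the error of such an approximation by $O(K^{-1/4})$, and by $O(K^{-1})$ if the value functions are smooth enough.

Another line of work determines the risk up to constant or logarithmic factors. In particular, about $\log_2\ln N$ batches of suitable sizes give the order $N^{1/2}$ [6, 7]. Such bounds do not estimate the difference between the batch and sequential risks.

We find the exact order of this difference. Let $r(a)$ be the normalized sequential risk, defined in Section 2. Fix $a_0>0$. For all $a\ge a_0$ and $K\ge2$ we prove that
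$$\max\{r(a)+c/K,\ a/K\}\le N^{-1/2}R_{N,M}\le\max\{r(a),\ a/K\}+C/K. \tag{1.1}$$
Next, let $r_K^*(a)$ be the normalized risk when the $K$ batch sizes are optimized in advance and batches may be shared between the actions. We prove that
$$\frac{c}{K-J}\le r_K^*(a)-r(a)\le\frac{C}{K-J},\qquad J=\lceil\log_2\ln\max(a,e)\rceil,\quad K\ge J+2. \tag{1.2}$$
Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, all constants depend only on $D_1,D_2,a_0$.

The lower bound $r(a)+c/K$ is the main result. Its proof assumes neither smoothness of the Bayesian risk nor the two-point form of the worst-case prior used in the computations of [1, 2].

*Remark 1.* Several of our tools are known. Simulating a sequential strategy from stored incomes is the device used for delayed feedback in [8]. By itself it gives the upper bound $r(a)+a/K$, which suffices only for bounded $a$. The grid in Lemma 2 and the count of initial batches in Theorem 3 adapt arguments of [6]. Lemma 1 is a Hunt–Stein argument, corresponding to Lemmas 2–4 of [1]. Recursions of the form (3.2) go back to Berry [9].

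Section 2 describes the worst-case prior and the states visited by almost minimax strategies. Section 3 studies the recursive equation near the end of the control. Section 4 proves the lower bound, and Section 5 completes the proofs of (1.1) and (1.2). Section 6 is a conclusion.

## 2. THE WORST-CASE PRIOR DISTRIBUTION AND ALMOST MINIMAX STRATEGIES

Write $z^\pm=\max(\pm z,0)$, and let $f_s$ be the centered Gaussian density of variance $s$. Divide time by $N$ and incomes by $N^{1/2}$. The cumulative incomes are then values of the processes
$$X_\ell(t)=\mu_\ell t+D_\ell^{1/2}W_\ell(t),$$
where $W_1,W_2$ are independent Brownian motions and $\Delta=\mu_1-\mu_2\in[-a,a]$.

A *strategy* $\sigma$ divides $[0,1]$ into a bounded number of stages. At the start of a stage it chooses the length of the stage and a share $u\in[0,1]$, using past observations and independent randomization. During the stage, the times $n_1(t),n_2(t)$ given to the actions grow at rates $u,1-u$. By time $t$, the process $X_\ell$ has been observed on $[0,n_\ell(t)]$. The loss is
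$$L(\sigma,\mu)=\Delta^+E\,n_2(1)+\Delta^-E\,n_1(1)=\Delta^+-\Delta\,E\,n_1(1). \tag{2.1}$$

We consider the minimax value of this loss over three classes:

- $r(a)$, over all strategies;
- $r_K^*(a)$, over strategies whose stages form a nonrandom *grid* $0=t_0<\dots<t_K=1$, the grid being optimized;
- $r_K(a)$, over strategies with $t_j=j/K$ and $u\in\{0,1\}$.

The times $n_\ell$ and the cumulative incomes form a sufficient statistic, so observing whole paths gives no advantage. Hence $R_{N,M}=N^{1/2}r_K(a)$.

Call a strategy *invariant* if its choices do not change when the same linear function of time is added to $X_1$ and $X_2$. Its loss is then a function $L(\sigma,\Delta)$.

**Lemma 1.** *For any strategy and any $\varepsilon>0$, there is an invariant strategy whose maximal loss is larger by at most $\varepsilon$. The construction preserves a grid and the condition $u\in\{0,1\}$.*

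**Proof.** The first stage does not depend on the data. Let $Z$ be the sample mean, over that stage, of an action whose share is at least $1/2$. Draw $\xi$ uniformly from $[-A,A]$ and run $\sigma$ on the paths $X_\ell(t)+(\xi-Z)t$. This strategy is invariant.

Replacing $Z$ by $\mu_1$ changes the joint law of the data, the randomization, and the shift by at most $E\min(1,|Z-\mu_1|/(2A))$ in total variation. This tends to zero as $A\to\infty$, uniformly in $|\Delta|\le a$. After the replacement, $\sigma$ faces an independent random parameter with the same $\Delta$. △

For an invariant strategy, let $\mathcal G_t$ be generated by the randomization and the invariant functions of the data observed by time $t$. Put
$$x_\ell=\frac{D_\ell}{n_\ell},\qquad s=x_1+x_2,\qquad y=\frac{X_1(n_1)}{n_1}-\frac{X_2(n_2)}{n_2},\qquad I=\frac1s,\qquad S=\frac ys,$$
with $I=S=0$ until both actions have been used. Then $S-\Delta I$ is a continuous martingale with quadratic variation $I$, and the density of $\Pr_\Delta$ with respect to $\Pr_0$ on $\mathcal G_t$ is
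$$\exp(\Delta S-\Delta^2I/2). \tag{2.2}$$
Indeed, for a nonrandom allocation, $\operatorname{Cov}(S,F)=\partial_\Delta EF$ for every invariant linear functional $F$ of the observed data. This gives (2.2) and the independence of the increments of $S$ from earlier invariant data. Both facts extend stage by stage, since allocations depend only on earlier invariant data. Up to scaling, $S$ is the statistic $U$ of [1].

For $t\le1/2$ put $b(t)=t^{-1/2}\ln(1/t)$. The *test of size $t$* selects the action with the larger $X_\ell(t)$ if $|X_1(t)-X_2(t)|/t\ge b(t)$, and selects nothing otherwise. A selected action is always used for all the remaining time. We have
$$\begin{aligned}|\Delta|\Pr(\text{the worse action is selected})&\le Ct^2,\\ |\Delta|\Pr(\text{the better action is not selected})&\le Ct^2\quad\text{if }|\Delta|\ge2b(t).\end{aligned} \tag{2.3}$$
Indeed, either event requires an estimation error of at least $\max(|\Delta|/2,b(t))$, which has probability at most $\exp(-ct\Delta^2-c\ln^2(1/t))$.

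**Lemma 2.** *For all sufficiently small $\delta$, there is a sequence of tests, the last of size $\delta$, that occupies $J+1$ batches of total length $2\delta$ and has the following properties.*

*(i) Wrong selections contribute at most $C\delta^2$ to the loss.*

*(ii) If $2b(\delta)\le|\Delta|\le a$, the total loss is at most $C/\ln(1/\delta)$, whatever is done when no action is selected.*

**Proof.** Put $\lambda_0=\ln(1/\delta)$, $\lambda_{j+1}=2\lambda_j-4\ln\lambda_j$, and $\delta_j=e^{-\lambda_j}$. For large $\lambda_0$, the quantity $\lambda_j-8\ln\lambda_j$ at least doubles at each step. Hence $\lambda_J\ge\max(\lambda_0,2\ln a)$ and $\sum\delta_j^2\le C\delta^2$.

Perform the tests of sizes $\delta_J<\dots<\delta_0$, sharing each batch equally until a selection is made. Then (i) follows from (2.3).

For (ii), let $j\le J$ be the largest index with $2b(\delta_j)\le|\Delta|$. The loss is at most $|\Delta|\delta_j+C\delta^2$. If $j<J$, then $|\Delta|\delta_j\le2b(\delta_{j+1})\delta_j\le4/\lambda_j$. If $j=J$, then $|\Delta|\delta_j\le a\delta_J\le e^{-\lambda_0/2}$. △

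Taking a fixed $\delta$ and using $L\le|\Delta|$, we obtain the upper bound in
$$0<r_0:=r(a_0)\le r(a)\le r^*_{J+2}(a)\le\bar r, \tag{2.4}$$
where $\bar r$ is a constant. Positivity of $r_0$ follows from Pinsker's inequality for $\mu=\pm(d/2,-d/2)$ with a small $d$.

**Lemma 3.** *There is a distribution $\rho$ on $[-a,a]$ such that $\int L(\sigma,\Delta)\rho(d\Delta)\ge r(a)$ for every invariant $\sigma$. For a constant $\gamma>0$, it gives mass at least $\gamma$ to each of the intervals $[\gamma,1/\gamma]$ and $[-1/\gamma,-\gamma]$.*

**Proof.** The loss functions of invariant strategies form a convex set of continuous functions on $[-a,a]$. This set is disjoint from the open convex set $\{F:\max F<r(a)\}$. The separation theorem gives $\rho$.

Now use the tests of Lemma 2 with a small fixed $\delta$, followed by action 1 if nothing is selected. The loss is at most $r_0/2$ outside $[-2b(\delta),-r_0/2]$ and at most $2b(\delta)$ on this interval. So the interval has mass at least $r_0/(4b(\delta))$. Exchanging the actions gives the other bound. △

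From now on, $\Pr$ and $E$ without a subscript refer to the prior $\rho$. Put
$$p(s,y)=\int f_s(y-\Delta)\rho(d\Delta),\qquad g(s,y)=\int\Delta f_s(y-\Delta)\rho(d\Delta).$$
When $s$ ranges over a compact subset of $(0,\infty)$, the function $p$ is bounded above. By Lemma 3 it is also bounded away from zero for bounded $y$.

Given the history at a stopping time $\theta$ with state $(s,y)$, let $Q$ be the law of the future when $\Delta$ has density $f_s(y-\Delta)$. By (2.2), $y$ is the posterior mean under $Q$. Thus it is a Brownian motion in the clock $-s$, and $g(s,y)$ is a $Q$-martingale. Up to a later state $(s',y')$, the conditional law under $\Pr$ has density $p(s',y')/p(s,y)$ with respect to $Q$. In particular,
$$E[\Delta n_1(1)\mid\mathcal G_\theta]=p(s,y)^{-1}E^Q\big[n_1(1)\,g(s(1),y(1))\big]. \tag{2.5}$$

Call an invariant strategy *$\varepsilon$-minimax* if its maximal loss is at most $r(a)+\varepsilon$. By (2.1) and Lemma 3, no invariant modification of such a strategy increases $E[\Delta n_1(1)]$ by more than $\varepsilon$. We use this to show that it visits prescribed states with probability bounded below.

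**Lemma 4.** *There are constants $\eta\in(0,1/2)$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon$-minimax strategy with $\varepsilon\le\varepsilon_0$, there is a point $n^*$ satisfying*
$$n_1^*+n_2^*=1,\qquad n_\ell^*\ge\eta,\qquad |n_1^*D_1^{-1/2}-n_2^*D_2^{-1/2}|\ge c,$$
*for which the following holds. Let $0<\omega<\eta/10$, $0\le z\le\eta/8$, $|y^0|\le H$, and $t^0=1-2z$. If $\varepsilon\le\pi$, then*
$$\Pr\big(|n_1(t^0)-n_1^*+z|\le\omega/2,\ \ |y(t^0)-y^0|\le\omega\big)\ge\pi, \tag{2.6}$$
*where $\pi>0$ depends only on $\omega,H,D_1,D_2,a_0$.*

**Proof.** Put $d=\min(a,4\bar r)$. Then $r(a)\le(1/2-c)d$. For $a\ge4\bar r$ this follows from (2.4). Otherwise, apply each action for time $1/4$ and then use the one with the larger income. Its loss is at most $a/4$ for $|\Delta|\le a/2$ and at most $(1/2-c)a$ for the other $\Delta$.

Hence, for small $\varepsilon_0$, we have $E_dn_1(1)-E_{-d}n_1(1)\ge2c_1$ with a constant $c_1>0$. If $\eta\le c_1$, the corresponding difference at time $t'=1-\eta$ is at least $c_1$. By (2.2) and Pinsker's inequality, $c_1^2\le d^2E_dI(t')$.

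Since $I\le\min_\ell n_\ell/D_\ell$, for a small constant $\eta$ the event $\{\min_\ell n_\ell(t')\ge\eta\}$ has $\Pr_d$-probability at least $c$. This remains true after adding the condition $|S(t')|\le C$, because $E_dS^2$ is bounded. By (2.2) and Lemma 3, the resulting event also has $\Pr$-probability at least $c$.

On a subevent $A_0$ of probability at least $c$, the value $n_1(t')$ lies in a fixed interval $[\nu,\nu+\eta/4]$. At least one of the choices $n_1^*=\nu+\eta/2$ and $n_1^*=\nu+3\eta/4$ satisfies the stated conditions. With either choice, $n_\ell^*-n_\ell(t')\ge\eta/4$ on $A_0$ for both $\ell$.

Put $\kappa=\omega/10$. Let $\theta\ge t'$ be a stopping time and let $A\subset A_0$ belong to $\mathcal G_\theta$. We use two observations, whose constants may depend on $\omega$ and $H$.

(a) If $y(\theta)$ is bounded on $A$, then $y(\theta+\kappa)$ lies in a prescribed bounded interval with conditional probability bounded below. Indeed, the clock $-s$ advances by an amount in $[c\kappa,C\kappa]$. A Brownian motion stays in the interval over this whole range with probability bounded below. On that event the density of $\Pr$ with respect to $Q$ is bounded below.

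(b) Suppose that $y(\theta)\in[H_1,H_1+1]$ on $A$, where $H_1$ is large, and that $\varepsilon$ is small relative to $\kappa\Pr(A)$. Then, with probability at least $1/2$ given $A$, the time $n'$ given to action 2 after $\theta$ is at most $\kappa$ and $|y|$ stays below a constant. Indeed, comparison with using only action 1 after $\theta$ on $A$ gives $E[\mathbf 1_A\Delta n']\le\varepsilon$. Therefore
$$\tfrac12\gamma\kappa\Pr(A,\ \Delta\ge\gamma/2,\ n'>\kappa)\le\varepsilon+E[\mathbf 1_A\Delta^-].$$
By (2.2) and Lemma 3, $E[(1+\Delta^-)\mathbf 1_{\{\Delta<\gamma/2\}}\mid\mathcal G_\theta]\le Ce^{-cH_1}$ on $A$. So $\Pr(n'>\kappa\mid A)\le1/4$. The bound on $|y|$ follows from the maximal inequality under $Q$, since the density of $\Pr$ is bounded in terms of $H_1$. The symmetric statement holds for $y(\theta)\in[-H_1-1,-H_1]$.

Start from $A_0$ and put $t''=t'+n_1^*-z-n_1(t')$. Require successively that:

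1. $y(t'+\kappa)\in[H_1,H_1+1]$;
2. action 2 is used for time at most $\kappa$ on $[t'+\kappa,t'']$, and $y(t'')$ is bounded;
3. $y(t''+\kappa)\in[-H_1-1,-H_1]$;
4. action 1 is used for time at most $\kappa$ on $[t''+\kappa,t^0-\kappa]$, and $y(t^0-\kappa)$ is bounded;
5. $|y(t^0)-y^0|\le\omega$.

By (a) and (b), each requirement retains a fixed fraction of the probability when $\varepsilon$ is small. On the final event, $|n_1(t^0)-n_1^*+z|\le3\kappa$. △

## 3. THE RECURSIVE EQUATION NEAR THE END OF THE CONTROL

Fix $n^*$ as in Lemma 4, and let $s^*$ be the corresponding value of $s$. Renumbering the actions, assume that
$$(n_2^*)^2/D_2\le(n_1^*)^2/D_1-c.$$

The ratio $g(s,y)/f_s(y)=\int\Delta e^{\Delta y/s-\Delta^2/(2s)}\rho(d\Delta)$ strictly increases in $y$. By Lemma 3, its zero for $s=s^*$ is bounded by a constant, and at this zero
$$\partial_yg=s^{-1}\int\Delta^2f_s(y-\Delta)\rho(d\Delta)\ge c.$$
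In Sections 3 and 4 we move the origin of $y$ to this zero. The function $g$ and its first and second derivatives are bounded by $C(1+|y|)$. Hence there is a constant $\beta_0>0$ such that $\partial_yg\ge c$ for $|y|\le2\beta_0$ and $s$ near $s^*$.

We work in the square $|n_\ell-n_\ell^*|\le2\tau$, where $\tau\le\eta/8$ is a small constant. We use the coordinates $x=(x_1,x_2)$ and write $t(x)=n_1+n_2$. Instead of a lattice in $(n_1,n_2)$, as in [1], we take the lattice $x\in h\mathbb Z^2$. This makes the recursive equation translation invariant. The mesh $h$ is unrelated to the batch sizes and will tend to zero.

A lattice point is *interior* if $t(x)<1$ and $n_\ell\ge n_\ell^*-\tau$ for both $\ell$. It is *exterior* if $t(x)\ge1$. Its *successors* are $x-he_1$ and $x-he_2$, where $e_\ell$ are the coordinate vectors. The step to $x-he_\ell$ takes time
$$\alpha_\ell=\frac{D_\ell}{x_\ell-h}-\frac{D_\ell}{x_\ell}=\frac{hn_\ell^2}{D_\ell}+O(h^2).$$
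Thus $\alpha_2\le\alpha_1$ for small $\tau$ and $h$. Define commuting operators
$$P_\ell F(x,\cdot)=F(x-he_\ell,\cdot)*f_h,$$
and note that $P_\ell g=g$. The advantage $w(x,y)$ of action 1 over action 2 is defined by
$$w=w^0:=\alpha_2g^+-\alpha_1g^-\quad\text{at exterior points}, \tag{3.1}$$
$$w=P_1w^+-P_2w^-\quad\text{at interior points}. \tag{3.2}$$

The next lemma shows that $w$ changes sign at a threshold that cannot rise quickly, and that $|w|$ grows at least linearly near it.

**Lemma 5.** *There are constants $\beta,\Lambda,\tau>0$ such that, for small $h$, we have $|w|\le Ch(1+|y|)$, and there is a function $T$ on the interior points satisfying $|T|\le\beta$ and*
$$T(x-he_\ell)\le T(x)+\Lambda h, \tag{3.3}$$
$$w^\pm(x,y)\ge h\big[c\,\varphi(\pm(y-T(x)))-o(1)\big]. \tag{3.4}$$
*Here $\varphi(z)=(\min(z,\beta-z))^+$, and $o(1)\to0$ uniformly as $h\to0$.*

**Proof.** The constant $\beta\le\beta_0/10$ is chosen in Step 2, independently of $\tau$. Then $\tau$ is taken small. Let $s_-$ be the minimum of $s$ on the square, and put $v=s-s_-\le C\tau$.

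*Step 1: the sign of $w$ for $|y|\ge\beta$.* The right-hand side of (3.2) is nondecreasing in $w$. By Jensen's inequality,
$$P_1(w^0)^+-P_2(w^0)^--w^0=(\alpha_2-\alpha_1)(P_1g^+-g^+)\le0.$$
Hence $w\le w^0$.

Let $\Gamma(s,\cdot)=g^-(s_-,\cdot)*f_v$, so that $\Gamma\ge g^-$. Every linear combination of $g$ and $\Gamma$ solves (3.2). Comparing values at exterior points, we obtain
$$(\min\alpha_2)\,g-(\max\alpha_1)\,\Gamma\le w\le w^0, \tag{3.5}$$
where the extrema are over the square. This proves the bound on $|w|$.

For small $\tau$, the zero of $g(s,\cdot)$ lies in $[-\beta/2,\beta/2]$. For $y\ge\beta$, the monotonicity noted above and the Gaussian tail bound give
$$g\ge c\beta e^{-Cy^2},\qquad \Gamma\le C(1+y)e^{-y^2/(16v)}.$$
By (3.5), $w/(hg)\to(n_2^*)^2/D_2$ uniformly on $y\ge\beta$ as $\tau,h\to0$. Consequently, for small $\tau$ and $h$,
$$w<0\ \text{ for }y\le-\beta,\qquad w>0\ \text{ for }y\ge\beta,\qquad w(x,4\beta)-w(x,3\beta)\ge c\beta h. \tag{3.6}$$

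*Step 2: comparison with translates.* Put $\tilde w(x,y)=w(x-he,y+\xi)$, where either $e=0$ and $0<\xi\le\beta$, or $e=e_\ell$ and $\xi=\Lambda h$. We show that $w\le\tilde w$ for $|y|\le5\beta$.

One lattice step changes $w^0$ by at most $Ch^2(1+|y|)$, and $w^0$ has slope at least $ch$ for $|y|\le2\beta_0$. So, for a large constant $\Lambda$,
$$w^0(x,y)-w^0(x-he,y+\xi)\le\begin{cases}-c_2h\xi,&|y|\le\beta_0,\\ C_2h\xi(1+|y|),&\text{all }y.\end{cases} \tag{3.7}$$
The constants $\Lambda,c_2,C_2$ do not depend on $\beta$ or $\tau$.

To control large $|y|$ we use a barrier. Put
$$\psi(v,z)=z^3+3vz-\beta^2z,\qquad\psi_+=\psi\,\mathbf 1_{\{z>0\}},$$
$$\Psi(s,y)=B\big[\psi_+(v,y-5\beta)+\psi_+(v,-y-5\beta)\big].$$
We have $\Psi\ge B|y|^3/16$ for $|y|\ge\beta_0$, and $\Psi\ge-B\beta^3$ everywhere. Choose $B$ large and then $\beta$ small, so that the left-hand side of (3.7) is at most $h\xi\Psi$ for all $y$.

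Take $\tau$ and $h$ so small that $3(v+h)\le\beta^2$ on the square. Then
$$\Psi(s,\cdot)*f_h\le\Psi(s+h,\cdot). \tag{3.8}$$
To check this, let $Z$ be Gaussian with mean $z\le0$ and variance $h$. Integration by parts gives $E(Z^+)^3\le2hEZ^+$, so $E\psi_+(v,Z)\le0$. The case $z>0$ follows from this and the identities
$$\psi_+(v,z)=\psi(v,z)+\psi_+(v,-z),\qquad \psi(v,\cdot)*f_h=\psi(v+h,\cdot).$$

We prove by induction on $s$ that, at interior points and their successors,
$$w-\tilde w\le h\xi\Psi. \tag{3.9}$$
If $x-he$ is exterior, this follows from $w\le w^0$ and the choice of $\Psi$. At any point where (3.9) holds, the signs in (3.6) and the equality $\Psi=0$ for $|y|\le5\beta$ give
$$w^+-\tilde w^+\le h\xi\Psi\,\mathbf 1_{\{y>5\beta\}},\qquad \tilde w^--w^-\le h\xi\Psi\,\mathbf 1_{\{y<-5\beta\}}. \tag{3.10}$$
If $x-he$ is interior, both $w$ and $\tilde w$ satisfy (3.2) at $x$. Apply (3.10) at the two successors of $x$, add, and use (3.8). This yields (3.9) at $x$.

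Taking $e=0$ shows that $w(x,\cdot)$ is nondecreasing on $[-5\beta,5\beta]$. Let $T(x)$ be its largest zero. Then $|T|\le\beta$ by (3.6), and taking $e=e_\ell$ gives (3.3).

*Step 3: linear growth.* Fix an interior $x$ and put $F=w(x,\cdot)/h$. Substitute into (3.2) the first inequality of (3.10) with $e=e_1$ and the second with $e=e_2$, both taken at $x$. With (3.8), this gives
$$F(y+\Lambda h)\ge(F*f_h)(y),\qquad|y|\le5\beta.$$

Let $F_\kappa$ be the convolution of $F$ with a smooth probability density supported on $[-\kappa,\kappa]$, where $\kappa<\beta/4$. Since $|F|\le C(1+|y|)$, Taylor's formula gives
$$(e^{-2\Lambda y}F_\kappa')'\le C_\kappa h,\qquad |y|\le5\beta-\kappa.$$
By (3.6) and monotonicity, $F_\kappa'\ge c$ at some point of $[3\beta-\kappa,4\beta+\kappa]$. Integrating from that point, we get $F'_\kappa\ge c$ on $[-2\beta,2\beta]$ once $h$ is small in terms of $\kappa$. Here $c$ does not depend on $\kappa$.

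For $T+2\kappa\le y\le2\beta$, it follows that
$$F(y)=F(y)-F(T)\ge F_\kappa(y-\kappa)-F_\kappa(T+\kappa)\ge c(y-T-2\kappa).$$
The same argument applies to the left of $T$. Since $\kappa$ is arbitrary, (3.4) follows. △

We now check that $w^-$ and $w^+$ are the losses from a step with action 1 and action 2, respectively.

**Lemma 6.** *There is a function $V$ such that, at interior points,*
$$V-P_1V=w^-,\qquad V-P_2V=w^++O\big(h^{3/2}(1+|y|)\big).$$
*Moreover, $V=n_1g+O(h(1+|y|))$ where $|t(x)-1|=O(h)$.*

**Proof.** Put $V=n_1g+(1-t)g^+$ at exterior points and $V=w^-+P_1V$ at interior points. The last assertion follows from the bound on $|w|$.

Let $\varepsilon_1=V-P_1V-w^-$ and $\varepsilon_2=V-P_2V-w^+$. At exterior points, direct calculation gives
$$\varepsilon_\ell=(t(x-he_\ell)-1)(P_\ell g^+-g^+).$$
This is $O(h^{3/2}(1+|y|))$ when $t(x)-1=O(h)$.

At interior points $\varepsilon_1=0$. Expanding $V-P_1P_2V$ in the two possible orders and using (3.2), we get
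$$\varepsilon_2=P_1\varepsilon_2-P_2\varepsilon_1.$$
Iterate this identity along $x,x-he_1,x-2he_1,\dots$ up to the first exterior point. The term $P_2\varepsilon_1$ is nonzero at only a bounded number of these points, which proves the estimate. △

## 4. A LOWER BOUND FOR LOSSES CAUSED BY BATCH PROCESSING

The next lemma estimates the cost of keeping the share fixed while the statistic crosses a slowly varying threshold. It holds on any filtered probability space.

**Lemma 7.** *Let $[0,\omega]$ be divided by nonrandom points into at most $k$ intervals. On each interval, let $u\in[0,1]$ be constant, and let $u$ and the functions $q_1(t),q_2(t),T(t)$ be known at its left end. Assume that:*

- *$c\le q_\ell\le C$, and $q_\ell$ is Lipschitz on $[0,\omega]$ with constant $C$;*
- *$T$ is a right-continuous step function of total variation at most $C\omega$;*
- *$y$ is a continuous martingale with $d\langle y\rangle=(uq_1^2+(1-u)q_2^2)\,dt$;*
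- *$Y=y-T$ satisfies $|Y(0)|\le C\omega$.*

*If $\omega$ is small enough in terms of these constants and $\beta$, then*
$$\mathcal L:=E\int_0^\omega\big[u\varphi(-Y)+(1-u)\varphi(Y)\big]dt\ge c\,\omega^{5/2}/k.$$

**Proof.** Cut $[0,\omega]$ into cells of length $\delta=\omega/(4k)$. At least $k$ cells in $[\omega/2,\omega]$ have no division point in their interior. Denote their left ends by $\theta_j$.

Put $Z=Y/q_1$ and $\nu=1-u$ when $Y\ge0$. Put $Z=Y/q_2$ and $\nu=u$ when $Y<0$. Thus $\nu$ is the share of the wrong action, and $\mathcal L=E\int\nu\varphi(|Y|)\,dt$. We estimate from both sides the sum
$$\Sigma=\delta\sum_jEf_{\kappa\delta}(Z(\theta_j)),$$
where $\kappa\le1$ is a small constant.

*Upper estimate.* The variation of $T$ on the $j$th cell is known at time $\theta_j$. If it exceeds $\sqrt\delta$, then $\delta f_{\kappa\delta}$ is at most a constant times this variation. Such cells contribute at most $C\omega$ in total.

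In the other cells, for $t\in[\theta_j+\delta/2,\theta_j+\delta]$, the variable $Y(t)$ is conditionally Gaussian. Its variance is of order $\delta$ and its mean is within $\sqrt\delta$ of $Y(\theta_j)$. So it lies in each of $[\sqrt\delta,2\sqrt\delta]$ and $[-2\sqrt\delta,-\sqrt\delta]$ with probability at least $ce^{-CY(\theta_j)^2/\delta}$. Since $\max(u,1-u)\ge1/2$, the conditional contribution of the cell to $\mathcal L$ is at least
$$c\delta^{3/2}e^{-CY(\theta_j)^2/\delta}\ge c\delta^2f_{\kappa\delta}(Z(\theta_j)),$$
provided $\kappa$ is small. Fix such a $\kappa$. Then
$$\Sigma\le C\omega+C\mathcal L/\delta. \tag{4.1}$$

*Lower estimate.* Put $v_j=\theta_j-t+\kappa\delta$ and apply Itô's formula to $f_{v_j}(Z(t))$ on $[0,\theta_j]$. Since $f_v'(0)=0$, this function of $Y$ has a Lipschitz first derivative, and no local time term appears. By the heat equation, the time derivative and the second-order term cancel up to $C\nu|f''_{v_j}(Z)|$.

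The bounds $|f_v'(z)|\le C|z|(v+z^2)^{-3/2}$ and $|f''_v(z)|\le C(v+z^2)^{-3/2}$ imply
$$\delta\sum_{\theta_j\ge t}|f'_{v_j}(z)|\le C,\qquad \delta\sum_{\theta_j\ge t}|f''_{v_j}(z)|\le\frac C{|z|+\sqrt\delta}.$$
By the first of these, the changes of $T,q_1,q_2$ contribute at most $C\omega$. The initial values contribute at least $c\delta k/\sqrt\omega\ge c\sqrt\omega$. Hence
$$\Sigma\ge c\sqrt\omega-C\omega-CE\int_0^\omega\frac{\nu\,dt}{|Y|+\sqrt\delta}. \tag{4.2}$$

The last integrand is at most
$$\delta^{-1/2}\mathbf 1_{\{|Y|\le\omega\sqrt\delta\}}+\frac{\nu\varphi(|Y|)}{\omega\delta}+\frac2\beta.$$
Itô's formula for an even function with second derivative $\mathbf 1_{[-z,z]}$ gives $E\int\mathbf 1_{\{|Y|\le z\}}dt\le Cz$. So the expectation in (4.2) is at most $C\omega+\mathcal L/(\omega\delta)$.

Together with (4.1), this gives $c\sqrt\omega\le C\omega+C\mathcal L/(\omega\delta)$. For small $\omega$ we conclude that $\mathcal L\ge c\omega^{3/2}\delta$. △

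**Theorem 1.** *Let $a\ge a_0$. Every strategy whose grid has $k$ points in $(1/2,1]$ has maximal loss at least $r(a)+c/k$.*

**Proof.** By Lemma 1, it suffices to show that $\varepsilon\ge c/k$ for an $\varepsilon$-minimax strategy $\sigma$ on this grid. We may assume that $\varepsilon$ is smaller than any given constant. Take $n^*$ from Lemma 4, and take $w,T,V$ from Section 3.

*Choice of a region.* Let $\omega=\tau/(16i_0)$, where $i_0$ is a large integer. Consider the squares
$$n^*-(z_i,z_i)+[-\omega,3\omega]^2,\qquad z_i=\tau/2-4\omega i,\quad0\le i<i_0.$$
They follow one another along a diagonal, and their lattice points are interior. By (3.3), the bounded function $T+\Lambda s$ is nonincreasing in both $n_1$ and $n_2$. So on one of the squares its oscillation is at most $C/i_0\le C\omega$.

On this square, both the oscillation of $T$ and its variation along any path of successors are at most $C\omega$. Here $C$ does not depend on $\omega$ or $h$. We can therefore fix a constant $\omega$ small enough for Lemma 7.

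Let $z$ be the corresponding $z_i$, let $y^0$ be a value of $T$ on the square, and let $A$ be the event in (2.6). Then $\Pr(A)\ge\pi$, with $\pi$ independent of $h$. On $A$, during $[t^0,t^0+\omega]$, the point $(n_1,n_2)$ stays in the square at distance at least $\omega/2$ from its boundary.

*Transfer to the lattice.* On $A$, index the trajectory of $\sigma$ by the decreasing variable $s$. For levels $s\in h\mathbb Z$ put
$$\hat x_1(s)=h\lfloor x_1(s+h)/h\rfloor,\qquad\hat x_2(s)=s-\hat x_1(s).$$
Then $|\hat x_\ell-x_\ell|\le h$. Also, $\hat x(s-h)$ is a successor of $\hat x(s)$ and is known at level $s$. Start this lattice path at the first level $s_0\le s(t^0)$. Stop it when $t(\hat x)\ge1-C_3h$, where the constant $C_3$ is so large that the stop occurs at an interior point and before time 1.

Define an invariant strategy $\sigma'$ as follows. It agrees with $\sigma$ outside $A$, and up to level $s_0$ on $A$. After that, at each level, it decreases $x_1$ and $\hat x_1$ by $h$ if $w(\hat x,y)\ge0$. Otherwise it decreases $x_2$ and $\hat x_2$ by $h$. Its lattice path is stopped by the same rule, after which it uses action 1.

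For either strategy, sum the identities of Lemma 6 over the $O(1/h)$ steps. At the stop, $n_1(\hat x)$ differs from $n_1(1)$ by $O(h)$, and $g$ is a $Q$-martingale. With $Q$ started at time $t^0$, we obtain
$$E^Q[n_1(1)g(s(1),y(1))]=E^QV(\hat x(s_0),y(s_0))-E^QG+O(\sqrt h).$$
Here $G$ is the sum of $w^-$ over steps with action 1 and of $w^+$ over steps with action 2. For $\sigma'$ we have $G=0$. Since $c\le p\le C$ at time $t^0$ on $A$, formula (2.5) gives, for $\sigma$,
$$\varepsilon\ge cE[\mathbf 1_AE^QG]-O(\sqrt h). \tag{4.3}$$

*Estimate of $G$.* Keep only the steps within $[t^0,t^0+\omega]$. Let $T(t)$ be the value of $T(\hat x)$ at the last level passed, and put $Y=y-T(t)$. By (3.4), up to $o(1)$, the sum $G$ is at least a constant times the sum of $\varphi(-Y)$ against the decrements of $\hat x_1$ and of $\varphi(Y)$ against the decrements of $\hat x_2$.

The sequences $\varphi(\pm Y)$, taken at the levels, have expected variation $O(h^{-1/2})$. Summation by parts therefore replaces $\hat x_\ell$ by $x_\ell$ with expected error $O(\sqrt h)$. Replacing the sums by integrals costs another $O(\sqrt h)$.

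With $q_\ell=D_\ell^{1/2}/n_\ell$, we have
$$-dx_1=uq_1^2\,dt,\qquad -dx_2=(1-u)q_2^2\,dt,\qquad d\langle y\rangle=-dx_1-dx_2.$$
Since $t^0>1/2$, the grid cuts $[t^0,t^0+\omega]$ into at most $k$ intervals. Lemma 7 thus applies under $Q$ and gives $E^QG\ge c\omega^{5/2}/k-o(1)$, uniformly on $A$. Letting $h\to0$ in (4.3), we get $\varepsilon\ge c\pi\omega^{5/2}/k$. △

## 5. THE MINIMAX RISK FOR EQUAL AND OPTIMIZED BATCHES

**Theorem 2.** *For all $a\ge a_0$ and $K\ge2$,*
$$\max\{r(a)+c/K,\ a/K\}\le r_K(a)\le\max\{r(a),\ a/K\}+C/K.$$

**Proof.** Put $\delta=1/K$. The first lower bound follows from Theorem 1.

For the second, take an invariant strategy. By (2.2), the probability that it uses only action $\ell$ does not depend on $\Delta$. Let $q$ be the sum of these two probabilities. If both actions are used, each receives time at least $\delta$. Hence
$$L(\sigma,a)+L(\sigma,-a)\ge aq+2a\delta(1-q)\ge2a\delta.$$

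For the upper bound, spend the first two batches on the test of size $\delta$. By (2.3), whatever is done when nothing is selected,
$$L\le|\Delta|\delta+C\delta^2\quad\text{for }|\Delta|\ge2b(\delta). \tag{5.1}$$
Together with $L\le|\Delta|$, this settles bounded $K$. Let $K$ be large.

Fix a strategy $\sigma$ with maximal loss at most $r(a)+\delta$. We simulate it with batches, which costs up to $|\Delta|\delta$, and recover this cost with a rarely used additional test. Choose a constant $j_0$ such that $2^{j_0}\ge16/r_0$ and $2b(8^{-j})\le4^j$ for all $j\ge j_0$. Put
$$\pi_j=8\delta\,4^j/r_0\qquad\text{for }j\ge j_0\text{ with }4^j\le2b(\delta).$$
For large $K$ we have $\sum\pi_j\le1$, and also $\sum\pi_j8^{-j}\le\delta$.

If the first test selects nothing, perform the test of size $8^{-j}$ with probability $\pi_j$, and no further test with the remaining probability. If there is still no selection, simulate $\sigma$ from its beginning on the same paths $X_1,X_2$. Whenever a test or the simulation needs an unobserved part of $X_\ell$, process one more batch with action $\ell$. Stop when all $K$ batches have been used.

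Unless a selection is wrong, the worse action receives at most $\delta$, plus the size of the additional test, plus the time that the simulated $\sigma$ gives it. If $4^j\le|\Delta|$, the additional test prevents the simulation, except on an event controlled by (2.3). Therefore
$$L\le(r(a)+\delta)\Big(1-\sum_{4^j\le|\Delta|}\pi_j\Big)+2|\Delta|\delta+C\delta.$$
For $4^{j_0}\le|\Delta|\le2b(\delta)$, the sum is at least $2|\Delta|\delta/r_0$, which cancels the term $2|\Delta|\delta$. For smaller $|\Delta|$ that term is at most $C\delta$. Thus
$$L\le r(a)+C\delta\quad\text{for }|\Delta|\le\min(a,2b(\delta)). \tag{5.2}$$
Inequalities (5.1) and (5.2) give the upper bound. △

In particular, $r(a)=\lim_{K\to\infty}r_K(a)$, and (1.1) is proved.

**Corollary.** *There is a constant $M_0$ such that, if $a\ge a_0$, $M_0\le M\le N/2$, and $2C_0M\le r(a)N^{1/2}$, then*
$$cMN^{-1/2}\le R_{N,M}-R_{N,1}\le CMN^{-1/2}.$$
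*For fixed $C_0$ and $N\to\infty$, the difference $R_{N,M}-R_{N,1}$ tends to zero if and only if $M=o(N^{1/2})$.*

**Proof.** The last condition on $M$ means that $a/K\le r(a)$. Apply Theorem 2 with $K$ and with $N$ batches, and subtract. For fixed $C_0$ and large $N$, Theorems 1 and 2 give $R_{N,M}-R_{N,1}\ge(cM-C)N^{-1/2}$ for every $M$. The upper bound applies whenever $M=o(N^{1/2})$. △

*Remark 2.* Section 4 of [1] estimates from computations when the initial batches begin to determine the risk. For $K=50$ and a normalized risk of $0.56$, it finds the normalized half-difference of expectations to be about $14$. Theorem 2 confirms this rule in general: the change occurs at $a=Kr(a)$, and the maximum of $r(a)$ and $a/K$ gives the risk up to $O(1/K)$ on both sides.

**Theorem 3.** *For all $a\ge a_0$ and $K\ge J+2$,*
$$\frac c{K-J}\le r_K^*(a)-r(a)\le\frac C{K-J}.$$

**Proof.** For bounded $K-J$ the upper bound follows from (2.4). Otherwise put $\delta=1/(K-J+1)$ and take the strategy of Theorem 2 with batch length $\delta$. Replace its first two batches by the $J+1$ batches of Lemma 2. There are now $K$ batches.

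The added tests can increase the time given to the worse action only by a wrong selection. So (5.2) remains valid by Lemma 2(i). For $|\Delta|\ge2b(\delta)$, Lemma 2(ii) bounds the loss by $C/\ln(1/\delta)\le r_0$. This proves the upper bound.

For the lower bound, Theorem 1 settles the case $a\le e$. Let $a>e$, and take a strategy on a grid $(t_j)$ with maximal loss at most $\bar r+1$. Put
$$d=\min\big\{a,\ (\min(D_1,D_2)/t_j)^{1/2}\big\},$$
with $d=a$ for $j=0$, and compare the parameters $\mu=\pm(d/2,-d/2)$. By Pinsker's inequality, the laws of the data up to $t_j$ are at total variation distance at most $1/2$. These data and the randomization determine the allocation up to $t_{j+1}$. So the two losses sum to at least $dt_{j+1}/2$, and
$$t_{j+1}\le C\max(a^{-1},t_j^{1/2}).$$
Taking $C\ge1$, we get $t_j\le C^2a^{-2^{1-j}}$ by induction. Hence $t_j\le1/2$ for $j\le J-C'$, where $C'$ is an integer constant. At most $K-J+C'$ grid points lie in $(1/2,1]$, and Theorem 1 completes the proof. △

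*Remark 3.* Batch lengths in Theorem 3 are real numbers. For fixed $C_0$, large $N$, and $K\le N$, the theorem also holds for whole numbers of items. The lower bound is immediate. For the upper bound, round $\delta$ up to a multiple of $1/N$ and truncate the last batch. Then round up the test sizes in Lemma 2 without changing their thresholds. This adds at most $a/N=2C_0N^{-1/2}$ to the bound in Lemma 2(ii), which does not affect the argument.

## 6. CONCLUSION

With $K$ equal batches, the relative increase of the minimax risk has exact order $1/K$ until the cost of one batch on the worse action reaches the sequential risk. Beyond that point, this cost determines the risk. Unequal batches remove the restriction at the price of about $\log_2\ln N$ short initial batches, but they do not improve the order $1/K$. For fixed $C_0$, a relative increase of at most a small $\varepsilon$ over the sequential risk takes $\log_2\ln N+\Theta(1/\varepsilon)$ batches.

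The constants in our lower bounds are not suitable for numerical use, and we have not shown that $K(r_K(a)-r(a))$ converges. Unknown variances and batch sizes chosen during the control are not covered.
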